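\documentclass[aip,amsmath,amssymb,preprint]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Sharp coupling range in which the Kuramoto model predicts the stability
of phase locking for Class 1 neurons near the onset of firing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study finite networks of smooth, nearly identical Class 1 neurons that fire with a
long period $T$. They are coupled on arbitrary graphs by gap junctions and by
current-based chemical synapses with fixed kinetics. Let $\eps$ be the coupling strength
relative to the firing frequency. For bounded $\eps\log T$, we compute the one-period map
and its derivative, starting from any instant at which no neuron is close to firing,
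with error bounds independent of the number of neurons. The map is that of a Kuramoto
model (KM). Its derivative contains an additional three-neuron term, which is the product
of an electrical weight, a chemical weight, and a logarithm of a difference of spike times.
We deduce that the KM gives the correct stability of every hyperbolic phase-locked state
of every finite network, for all $\eps\le\bar\eps(T)$ and large $T$, if and only if
$\bar\eps(T)\log T\to0$. At couplings of order $1/\log T$, networks of four neurons
can destabilize a state that is stable in the KM, and stabilize one that is unstable.
\end{abstract}

\maketitle

\begin{quotation}
Neuronal networks are often replaced by the Kuramoto model in order to decide which
firing patterns are stable. The replacement requires weak coupling, and it is natural to
take this to mean weak compared with the firing frequency. We prove that, for Class 1
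neurons close to the onset of firing, this is not enough. The correct condition is
stronger by the logarithm of the ratio between the period and the duration of a spike.
The difference comes from an interaction between electrical and chemical synapses,
which cancels when the two are wired in the same way.
\end{quotation}

\section{Introduction}

The Kuramoto model (KM)~\cite{Kur84,SK86} is a common description of neuronal
rhythms~\cite{BHD10}. Clusella, Pietras, and Montbri\'o~\cite{CPM22}, extending a
calculation of Izhikevich~\cite{Izh07}, obtained it by formal averaging from an all-to-all
population of quadratic integrate-and-fire (QIF) neurons with electrical and chemical
synapses. They proposed to apply the same reduction to other network structures.
The QIF model is the normal form of Class 1 neurons~\cite{EK86}, whose phase resetting
curve approaches $1-\cos\theta$ at the onset of firing~\cite{Erm96,BMH04}.
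One therefore expects the KM to describe any network of such neurons.

This expectation involves two limits, weak coupling and slow firing. The classical theory
of phase reduction~\cite{Kur84,HI97} takes the first one at a fixed period $T$. It does not
say how weak the coupling must be as $T\to\infty$, which is the limit in which the coupling
function becomes sinusoidal. In that theory the effects of electrical and chemical synapses
simply add~\cite{LR03,PMG05}.

In this paper we treat the two limits together, for smooth neuron models and current-based
chemical synapses. Let $\eps$ be the coupling strength relative to the firing frequency.
When $\eps\log T$ is bounded, the phases advance as the KM predicts, but their
perturbations obey the linearized KM plus a term of relative size up to $\eps\log T$
(Theorem~\ref{main}). As a result, the stability of hyperbolic locked states is predicted
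correctly in all finite networks exactly in the range $\eps\ll1/\log T$
(Theorems~\ref{valid} and~\ref{sharp}). At the border of this range we find the matrix
that replaces the Kuramoto Jacobian for cluster states (Theorem~\ref{cluster}).

The new term has a simple origin. A Class 1 spike has tails that decay as $1/t$.
Through a gap junction it produces a brief depolarization whose height, in QIF units,
is of order $\eps\log T$. A chemical pulse that arrives on top of this peak is amplified
by the quadratic nonlinearity of the membrane. The resulting phase shift is small,
but it is very sensitive to the relative timing of the two inputs. These contributions
cancel if the chemical and electrical weights onto each neuron are proportional, as they
are in the single population of Ref.~\onlinecite{CPM22}.

The form of the KM below is that of Ref.~\onlinecite{CPM22}. The contribution of the
spike shape to its phase lag corresponds to the ``virtual chemical synapse'' found for
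QIF neurons by Montbri\'o and Paz\'o~\cite{MP20}. Higher-order phase reductions at fixed
period are known~\cite{LP19,PW21}, and so is the appearance of three-body terms in
them~\cite{LP19}. To our knowledge, the logarithmic term, the estimates uniform in $T$,
and the sharp range of validity are new.

Section~II defines the networks, and Section~III derives the one-period map and its
derivative. Section~IV treats phase-locked states. Section~V treats cluster states and
proves sharpness. Section~VI discusses the scope of the results.

\section{Networks of Class 1 neurons with electrical and chemical synapses}

A single neuron has a state $X=(V,m)\in\mathbb R^n$, where $V$ is the voltage and $m$
collects the gating and synaptic variables. It obeys
\begin{equation}
dX/dt=F(X)+Ie_V, \label{neuron}
\end{equation}
where $F$ is $C^\infty$ and $e_V=(1,0,\dots,0)$. The current $I$ and the state are measured
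from the onset of firing. Our first hypothesis is the following.
\begin{itemize}
\item[(H1)] $F(0)=0$, and $DF(0)$ has a simple eigenvalue $0$. Its other eigenvalues have
negative real parts. So do all eigenvalues of the block $D_mF_m(0)$, which means that
$m$ relaxes under voltage clamp.
\end{itemize}
Let $e_R,e_L$ be right and left null vectors of $DF(0)$ with $e_L\cdot e_R=1$.
By Cramer's rule, $\kappa=(e_L\cdot e_V)(e_V\cdot e_R)$ is the residue at $p=0$ of
$\det(p-D_mF_m(0))/\det(p-DF(0))$. Hence $\kappa>0$. We normalize $e_V\cdot e_R=1$,
so that $e_L\cdot e_V=\kappa$. The other hypotheses say that firing begins at a
saddle-node bifurcation on an invariant circle.
\begin{itemize}
\item[(H2)] $a=\frac12e_L\cdot D^2F(0)(e_R,e_R)>0$.
\item[(H3)] For $I=0$, the origin lies on a smooth invariant circle $\mathcal C$
that contains no other equilibrium.
\end{itemize}
By a Class 1 neuron we mean one that satisfies (H1)--(H3). For small $I>0$ it fires with
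a long period $T$. We put
$$\delta=\pi/T,\qquad \lambda=\log(1/\delta).$$

The set $\mathcal C\setminus\{0\}$ is a homoclinic orbit $\gamma(t)$, the limiting spike.
To a smooth function $h(X)$ with $h(0)=0$ we attach two numbers,
$$c_h=\frac{Dh(0)e_R}{a},\qquad \beta_h=\lim_{t\to\infty}\int_{-t}^{t}h(\gamma(s))\,ds .$$
The limit exists by the proof of Lemma~\ref{prc}. For $h=aV$ we have $c_h=1$, and we write
$\beta=\beta_h$. This number measures the asymmetry of the spike.
Chemical synapses are described by a fixed smooth function $S(X)$ of the presynaptic state.
We assume $S(0)=0$ and $c_S=0$, so that there is no release at threshold to first order,
and we take the released charge to be $\beta_S=1$.

The network consists of neurons $i=1,\dots,N$ with
\begin{gather}
\frac{dX_i}{dt}=F(X_i)+\Big(I+\frac{\eps\delta}{a\kappa}I_i\Big)e_V,\label{net}\\
I_i=\delta\chi_i+\sum_j\big[a\,g_{ij}(V_j-V_i)+J_{ij}S(X_j)\big].\nonumber
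\end{gather}
Here $\chi_i$ describes heterogeneity, $g_{ij}\ge0$ are electrical weights with $g_{ii}=0$,
and $J_{ij}\in\mathbb R$ are chemical weights. The gap junction conductances are
$\eps\delta g_{ij}/\kappa$, so $\eps$ measures the coupling relative to the firing frequency.

It is convenient to put $G_{ij}=g_{ij}$ for $j\ne i$ and $G_{ii}=-\sum_jg_{ij}$. Then
$I_i=\delta\chi_i+\sum_jh_{ij}(X_j)$ with $h_{ij}=G_{ij}aV+J_{ij}S$.
The two numbers attached to $h_{ij}$ are $G_{ij}$ and
$$H_{ij}=J_{ij}+\beta G_{ij}.$$

\section{Derivation of the Kuramoto model and of its correction}

We first estimate the phase resetting curve and the output of one neuron. We then evaluate
the integral that produces the logarithm. Finally, we follow the network and its
linearization for one period.

A number $M\ge1$ is fixed throughout this section. The constants in $O(\cdot)$, $\lesssim$,
and $\asymp$ depend only on $F$, $S$, and $M$, and $\delta$ is small in terms of these.

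\subsection{Phase resetting curve of a Class 1 neuron}

The vector field on $\mathcal C$ has a single zero. It therefore does not change sign, and
$\mathcal C$ is tangent to $e_R$ at the origin. Orbits on $\mathcal C$ spend a uniformly
bounded time outside any neighborhood of the origin. Hence normal perturbations decay at a
uniform exponential rate, while tangential ones grow more slowly than any exponential, in
both directions of time.

We use Fenichel's theorems~\cite{Fen71,Fen77} (see also Ref.~\onlinecite{EKR18}) in the
following form. Under these rate conditions, for every finite $k$ and all small $|I|$, the
circle persists, and a neighborhood of it admits a $C^k$ projection onto it that commutes
with the flow. Treating $I$ as a variable shows that both are also $C^k$ in $I$.
We take $k=6$ and choose an adapted metric on the normal bundle. This gives coordinates
$(x,z)\in(\mathbb R/2\mathbb Z)\times\mathbb R^{n-1}$, depending on $I$, in which
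Eq.~\eqref{neuron} reads
$$dx/dt=f(x),\qquad dz/dt=\mathcal A(x,z)z,$$
with $w\cdot\mathcal Aw\le-c_0|w|^2$ for some $c_0>0$ and all $w$.

We represent $x$ in $[-1,1]$ and place the saddle-node at $x=0$. There $Dx$ is a left null
vector of $DF(0)$, so $\partial_Vx\neq0$. We may thus reparametrize the circle so that
$\partial_Vx=a\kappa$ for $z=0$ and small $|x|$. The function $b=\partial_Vx/(a\kappa)$
then satisfies
\begin{equation}
|b-1|\lesssim x^2+|z|,\qquad |b_x|\lesssim|x|+|z|,\qquad |b_z|\lesssim1. \label{b}
\end{equation}
Points of the circle are $X=xe_R/a+O(x^2+|I|)$. Multiplying Eq.~\eqref{neuron} by $e_L$ gives
$f=x^2+a\kappa I+O(|x|^3+|xI|+I^2)$. Put $\delta_0^2=a\kappa I$ and $D=x^2+\delta_0^2$.
Then $f\asymp D$ and, on $z=0$,
\begin{equation}
\begin{gathered}
f=D+O(D^{3/2}),\qquad f_x=2x+O(D),\qquad f_{xx}=2+O(D^{1/2}),\\
h=c_hx+O(D),\qquad h_x=c_h+O(D^{1/2}).
\end{gathered}\label{taylor}
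\end{equation}
Here and below $h$ is $aV$ or $S$. By linearity, bounds for $h_{ij}$ carry the factor
$|G_{ij}|+|J_{ij}|$.

The phase of the neuron is $\theta=2\Theta(x)$, where $\Theta(x)=\delta\int_{-1}^xdx'/f(x')$.
We say that the neuron fires when $\theta$ crosses a multiple of $2\pi$.
We regard the phase resetting curve, the output, and their product,
$$Z=\delta^2/f,\qquad P=h(x,0)/\delta,\qquad Y=ZP,$$
as $\pi$-periodic functions of $\varphi=\Theta(x)$. A prime denotes $d/d\varphi$. Let
$$d(\varphi)=|\sin\varphi|+\delta,\qquad L(\varphi)=-\log d(\varphi).$$

\begin{lemma}\label{prc}
The following estimates hold.
\begin{enumerate}
\item[(i)] $D^{1/2}\asymp\delta/d$ and $Z\asymp d^2$. Also $|Z'|+|Y|\lesssim d$,
$|Z''|+|Y'|\lesssim1$, $|P|+|Y''|\lesssim1/d$, and $|P'|\lesssim1/d^2$.
\item[(ii)] $Z-\sin^2\varphi$ and $Z'-\sin2\varphi$ are $O(\delta\lambda)$.
The functions $Z''-2\cos2\varphi$ and $Y'+c_h\cos2\varphi$ are $O(\delta\lambda+\delta/d)$.
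\item[(iii)] $P=c_hL'+p$, where $|p|\lesssim\delta^{2/3}d^{-5/3}$ and
$\int_0^\pi p=\beta_h+O(\delta^{2/3})$.
\end{enumerate}
\end{lemma}

\begin{pf}
Since $1/f=1/D+O(D^{-1/2})$, we have $T=\pi/\delta_0+O(\lambda)$ and
$\delta/\delta_0=1+O(\delta\lambda)$. Define $\varphi_0\in(0,\pi)$ by
$x=-\delta_0\cot\varphi_0$, so that $\sin\varphi_0=\delta_0D^{-1/2}$.
Integrate $1/f$ starting from $-1$ if $x\le0$, and from $1$ if $x\ge0$.
The bound $f\asymp D$ and the expansion of $1/f$ give $d(\varphi)\asymp\sin\varphi_0$ and
\begin{equation}
|\varphi-\varphi_0|\lesssim\delta\lambda d+\delta\log(2+d/\delta)
\lesssim\delta\log(2+d/\delta).\label{phi0}
\end{equation}
Parts (i) and (ii) follow by inserting Eqs.~\eqref{taylor} and \eqref{phi0} into the
definitions and into the identities
\begin{gather*}
Z'=-\delta f_x/f,\qquad Z''=f_x^2/f-f_{xx},\qquad P'=h_x/Z,\\
Y'=h_x-hf_x/f,\qquad \delta Y''=fh_{xx}-h_xf_x-hf_{xx}+hf_x^2/f .
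\end{gather*}
Next, $P=-c_h\cot\varphi_0+O(\delta\lambda/d+\delta/d^2)$, while Eq.~\eqref{phi0} gives
$L'=-\cot\varphi_0+O(\delta d^{-2}\log(2+d/\delta))$. This proves the bound on $p$.

Finally, $\int_0^\pi p=\int_0^\pi P=\int_{-1}^1(h/f-c_hx/D)\,dx$.
The last integrand is bounded, and it differs from its value at $I=0$ by
$O(\min(1,\delta^2/|x|^3))$. This difference has integral $O(\delta^{2/3})$.
At $I=0$ the integral is the principal value of $\int h\,dx/f$. It equals $\beta_h$
because $x(\gamma(t))\sim-1/t$ as $t\to\pm\infty$.
\end{pf}

Part (iii) determines the Fourier coefficients that we need:
\begin{equation}
\int_0^\pi P=\beta_h+O(\delta^{2/3}),\qquad
\int_0^\pi P(s)e^{2is}ds=\beta_h-i\pi c_h+O(\delta^{2/3}).\label{fourier}
\end{equation}
Indeed, $L'$ is odd, $\int_0^\pi L'\sin2s\,ds=-\pi+O(\delta\lambda)$, and
$\int_0^\pi|p(s)|\,d(s)\,ds\lesssim\delta^{2/3}$.

\subsection{Two nearly simultaneous spikes}

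The logarithm comes from the following iterated integral.

\begin{lemma}\label{two}
Let $P,\hat P$ be the outputs of $h,\hat h$. Let $\sigma,\hat\sigma\in[\eta,\pi-\eta]$
with $\eta=1/(4M)$, and let $0\le\tau\le\pi+\eta/2$. Then
$$\int_0^\tau P(s-\sigma)\int_0^s\hat P(s'-\hat\sigma)\,ds'\,ds
=(c_{\hat h}\beta_h-\beta_{\hat h}c_h)L(\sigma-\hat\sigma)\mathbf 1_{\tau>\sigma}+O(\ell^2),$$
where $\ell=1+|L(\tau-\sigma)|+|L(\tau-\hat\sigma)|$.
\end{lemma}

\begin{pf}
The inner integral is $c_{\hat h}L(s-\hat\sigma)+\Pi(s)$, where $\Pi$ is bounded and
$\Pi'(s)=\hat p(s-\hat\sigma)$. Writing $P=c_hL'+p$ leaves four products.
The product $p\Pi$ contributes $O(1)$.

For the product $pL$, note that
$|L(s-\hat\sigma)-L(\sigma-\hat\sigma)|\le\log(d(s-\sigma)/\delta)$ and that
$\int|p|\log(d/\delta)\lesssim1$. Moreover,
$\int_0^\tau p(s-\sigma)ds=\beta_h\mathbf 1_{\tau>\sigma}+O((\delta/d)^{2/3})$
with $d=d(\tau-\sigma)$, and $\lambda(\delta/d)^{2/3}\lesssim\ell$. Hence
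$$\int_0^\tau p(s-\sigma)L(s-\hat\sigma)\,ds
=\beta_hL(\sigma-\hat\sigma)\mathbf 1_{\tau>\sigma}+O(\ell).$$

Integration by parts reduces the product $L'\Pi$ to the previous one, with the two spikes
exchanged. Its integral is
$-\beta_{\hat h}L(\sigma-\hat\sigma)\mathbf 1_{\tau>\hat\sigma}+O(\ell)$.
We may replace $\hat\sigma$ by $\sigma$ in the indicator, because
$|L(\sigma-\hat\sigma)|\lesssim\ell$ when $\tau$ lies between them.

It remains to show that $L'L$ contributes $O(\ell^2)$. Put $w=\min(|\tau-\sigma|,\eta)$.
The region $|s-\sigma|\ge w$ contributes at most a constant times
$$\int_0^\tau\frac{1+\big|\log|s-\hat\sigma|\big|}{|s-\sigma|+w+\delta}\,ds
\lesssim1+\log^2(w+\delta)\lesssim\ell^2,$$
as one sees by splitting at $|s-\hat\sigma|=w+\delta$. The region $|s-\sigma|<w$ is either
absent or symmetric about $\sigma$. Since $L'$ is odd, it contributes at most
$$\int_0^{\pi/2}\Big|\log\Big|\frac{\sin(\sigma-\hat\sigma+s)}{\sin(\sigma-\hat\sigma-s)}\Big|\Big|
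\cot s\,ds\le\int_0^\infty\Big|\log\Big|\frac{1+t}{1-t}\Big|\Big|\frac{dt}t<\infty .$$
Here we substituted $\tan s=t|\tan(\sigma-\hat\sigma)|$; the left side vanishes if this
tangent is zero or infinite.
\end{pf}

\subsection{Weak coupling and the phase advance over one period}

We now assume that the network satisfies
\begin{equation}
|\chi_i|+\sum_j(g_{ij}+|J_{ij}|)\le M\quad\text{for all }i,\qquad 0<\eps\lambda\le M.
\label{hyp1}
\end{equation}
In particular, $\eps$ and
$$\rho=\sqrt\eps+\sqrt\delta$$
are small when $\delta$ is small. We start at an instant at which no neuron is close to firing:
\begin{equation}
\theta_i\in[1/M,\,2\pi-1/M],\qquad|z_i|\le M\eps\delta\qquad\text{for all }i.\label{hyp2}
\end{equation}
We use the slow time $\tau=\delta t$, denote $d/d\tau$ by a dot, and work on an interval
$[0,\tau_*]$ with $|\tau_*-\pi|\le\sqrt\eps$. The symbol $\theta_i$ always refers to the
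initial phase, and a superscript $+$ to a value at $\tau_*$. The norm $\|\cdot\|_q$ is the
$L^q(0,\tau_*)$ norm, maximized over the neurons. Neuron indices are omitted when possible.

Let $Q_i=(\eps/\delta)\int_0^\tau I_i\,d\tau'$ be the integrated input. Equation~\eqref{net}
becomes
\begin{equation}
\dot x=f(x)/\delta+\delta b\,\dot Q,\qquad \dot z=\mathcal Az/\delta+\delta b_\perp\dot Q,
\label{xz}
\end{equation}
where $b_\perp=\partial_Vz/(a\kappa)$. Since $|\dot Q|\lesssim\eps/\delta$, the second
equation keeps $|z|\lesssim\eps\delta$.

The input is large during presynaptic spikes. We therefore subtract its integral from the
state, a standard device for rough forcing~\cite{Sus78}. Put $y=x-\delta Q$ and
$\varphi=\Theta(y)$. From now on $Z,P,Y,d$ are evaluated at this $\varphi$ unless another
argument is shown. Then
\begin{equation}
\dot\varphi=\frac{f(y+\delta Q)}{f(y)}+Z(b-1)\dot Q=1-Z'Q+ZQ^2+r,\label{phase}
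\end{equation}
where, by Taylor's formula,
\begin{equation}
r=ZQ^2\int_0^1(1-s)\big[f_{xx}(y+s\delta Q)-2\big]ds+Z(b-1)\dot Q.\label{r}
\end{equation}
The output of a neuron can be written as $h(x,z)/\delta=P\dot\varphi+E$, with
\begin{equation}
E=Y'Q-YQ^2+E_1-Pr,\qquad
E_1=\frac{h(y+\delta Q,z)-h(y,0)}{\delta}-Qh_x(y,0).\label{E}
\end{equation}
Consequently,
\begin{equation}
Q_i(\tau)=\eps\chi_i\tau+\eps\sum_j\Big[\int_{\varphi_j(0)}^{\varphi_j(\tau)}P_{ij}(s)\,ds
+\int_0^\tau E_{ij}\,d\tau'\Big].\label{Q}
\end{equation}

As long as all $|Q_i|\le2M^2+1$, Eq.~\eqref{b} and Lemma~\ref{prc} give
\begin{equation}
|r|\lesssim\delta dQ^2+\delta(\delta+\eps d^2)|\dot Q|,\qquad
|\dot\varphi-1|\lesssim d\,(|Q|+\eps),\qquad |E|\lesssim|Q|+\eps.\label{basic}
\end{equation}
The first form of Eq.~\eqref{phase} also gives $\dot\varphi\asymp1$. By Eq.~\eqref{Q} and
Lemma~\ref{prc}(iii), $Q_i=\eps\sum_jG_{ij}L(\varphi_j)+O(\eps)$. Thus
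$|Q_i|\le2M^2+O(\eps)$, and by continuity these bounds hold on all of $[0,\tau_*]$.
Changing variables from $\tau$ to $\varphi$, and using $|h(x,z)|\lesssim\delta/d$, we obtain
\begin{equation}
\|1/d\|_1\lesssim\lambda,\quad\|1/d\|_2\lesssim\delta^{-1/2},\quad\|Q\|_2\lesssim\eps,\quad
\|\dot Q\|_1\lesssim\eps\lambda,\quad\|\dot Q\|_2\lesssim\eps\delta^{-1/2}.\label{norms}
\end{equation}

It follows that $\varphi_j=\theta_j/2+\tau+O(\eps)$. Hence $\varphi_j=\pi$ at exactly one time
$\tau_j=\pi-\theta_j/2+O(\eps)$, and $d(\varphi_j)\asymp|\tau-\tau_j|+\delta$.
Near $x=1$ we have $\dot x\asymp1/\delta$, and $|x-y|\lesssim\delta$. So neuron $j$ fires
exactly once, at a time $t_j$ with $\delta t_j=\tau_j+O(\delta^2)$.

Integrating the bound on $\dot\varphi-1$ from $\tau_j$, with the Cauchy--Schwarz inequality,
gives
\begin{equation}
\varphi_j=\pi+\tau-\tau_j+O(\eps d^{3/2}),\qquad
P(\varphi_j)=P(\tau-\tau_j)+O(\eps d^{-1/2}).\label{anchor}
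\end{equation}
Since $\|E\|_1\lesssim\eps$, Eq.~\eqref{Q} now yields, uniformly in $\tau$,
\begin{equation}
Q_i=Q_i^0+O(\eps^2),\qquad
Q_i^0=\eps\int_0^\tau\Big[\chi_i+\sum_jP_{ij}(s-\tau_j)\Big]ds.\label{Q0}
\end{equation}

No neuron fires within a fixed distance of $\tau_*$. There $Q$ and $\dot Q$ are $O(\eps)$.
Hence $|z^+|\lesssim\eps\delta^2$, and $\theta^+/2=\varphi+ZQ+O(\eps^2)$ at $\tau_*$.
We integrate Eq.~\eqref{phase}, use $\|r\|_1\lesssim\eps\delta\lambda$ and
Lemma~\ref{prc}(ii), and integrate by parts. The result is
$$\frac{\theta_i^+-\theta_i}2-\tau_*
=\int_0^\pi\sin^2(\tau-\tau_i)\,\dot Q_i^0\,d\tau+O(\eps\rho).$$
By Eq.~\eqref{fourier}, this says that
\begin{equation}
\theta_i^+=\theta_i+2\tau_*+\eps\pi\Gamma_i(\theta)+O(\eps\rho),\label{advance}
\end{equation}
where
\begin{equation}
\Gamma_i(\theta)=\chi_i+\sum_{j\neq i}\Big[g_{ij}\sin(\theta_j-\theta_i)
+\frac{H_{ij}}\pi\big(1-\cos(\theta_j-\theta_i)\big)\Big].\label{Gamma}
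\end{equation}

\subsection{Linearized dynamics}

Let $(u,v,\zeta)$ be the variation of $(\varphi,Q,z)$ caused by a variation of the initial
state. We have $v(0)=0$, and we assume $|u_i(0)|\le1$ and $|\zeta_i(0)|\le\sqrt\eps$.
A tilde denotes the variation of any other quantity. Define
\begin{gather*}
\bar u_j=u_j(\tau_j),\qquad
v_i^0=\eps\sum_j\bar u_j\big[P_{ij}(\tau-\tau_j)-P_{ij}(-\tau_j)\big],\\
W=1+\max_j|\bar u_j|+\|v-v^0\|_1/\eps,\qquad U=\|u\|_\infty .
\end{gather*}
The function $v^0$ is the variation of $Q$ that rigid shifts of the spikes would produce.
Note that $\|v\|_1\lesssim\eps\lambda W\lesssim W$ and
$\|v^0\|_2\lesssim\eps\delta^{-1/2}W$. We bound all quantities in terms of $W$, and then
show that $W\le3$. We write $\|w\|_*=\|w\|_2+\max_i|w_i(\tau_*)|$.

\subsubsection{Transverse variables and remainders}

The variation of $x$ is $\tilde x=\delta(u/Z+v)$, so $\|\tilde x\|_1\lesssim U+W$.
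The definition of $Q$ and Eq.~\eqref{xz} give
$$\delta\|\dot v\|_1\lesssim\eps(\|\tilde x\|_1+\|\zeta\|_1),\qquad
\frac{d|\zeta|}{d\tau}\le-\frac{c_0}{2\delta}|\zeta|+O(\eps|\tilde x|+\delta|\dot v|).$$
Integrating the second inequality and combining it with the first, we find
\begin{equation}
\delta\|\dot v\|_1\lesssim\eps(U+W),\quad
\frac{\|\zeta\|_1}\delta\lesssim\sqrt\eps\,(U+W),\quad
|\zeta^+|\lesssim\delta\sqrt\eps+\eps(U+W).\label{zeta}
\end{equation}
Next we vary Eq.~\eqref{r}. The integral in it is $O(\delta/d)$ and has bounded derivatives
with respect to $y$ and $\delta Q$. Also $|b-1|\lesssim\delta^2/d^2+\eps\delta$ and
$|b_x|\lesssim\delta/d$. Therefore
$$|\tilde r|\lesssim\delta(Q^2+|\dot Q|)U+\delta d|v|+\eps d|\zeta|/\delta
+\delta(\delta+\eps d)|\dot v|.$$
With Eqs.~\eqref{norms} and \eqref{zeta}, this implies
\begin{equation}
\|\tilde r\|_1\lesssim\eps\rho(U+W),\qquad\|\tilde r/d\|_1\lesssim\rho(U+W).\label{rt}
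\end{equation}
For the second bound we used
$\delta\|\dot Q/d\|_1\le\delta\|\dot Q\|_2\|1/d\|_2\lesssim\eps$.

The variation of Eq.~\eqref{phase} is
\begin{equation}
\dot u=(Z'Q^2-Z''Q)u+(2ZQ-Z')v+\tilde r.\label{u}
\end{equation}
Its coefficients are bounded. Gronwall's inequality, applied to each neuron separately,
gives $U\lesssim W+\eps\rho(U+W)$. Hence $U\lesssim W$.

\subsubsection{Variation of the phases}

We apply Lemma~\ref{two} to each pair of presynaptic neurons. The terms containing $\beta$
cancel, and we obtain
\begin{equation}
\int_0^\tau Q_i^0v_i^0\,d\tau'
=\eps^2\sum_{j,k}(J_{ij}G_{ik}-G_{ij}J_{ik})L(\tau_j-\tau_k)\,\bar u_j\mathbf 1_{\tau>\tau_j}
+R_i(\tau),\label{area}
\end{equation}
with $\|R\|_*\lesssim\eps^2W$ and $R(0)=0$. The remainder $R$ includes the constant part of
$v^0$ and, after an integration by parts, the term $\eps\chi_i\tau$ of $Q^0$.

Put $\Phi_1=\int_0^\tau v$ and $\Phi_2=\int_0^\tau Qv$. Replacing $Q,v$ by $Q^0,v^0$ changes
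these functions by $O(\eps W)$. Lemma~\ref{prc}(iii), Eq.~\eqref{area}, and
$\eps\lambda\le M$ then give
\begin{equation}
\|\Phi_1\|_*+\|\Phi_2\|_*\lesssim\eps W,\qquad
\|\Phi_1\|_\infty+\|\Phi_2\|_\infty\lesssim\|v\|_1\lesssim\eps\lambda W.\label{Phi}
\end{equation}
Integrating Eq.~\eqref{u} by parts, we find
$$u(\tau)=u(0)+2Z\Phi_2-Z'\Phi_1+\int_0^\tau(w+\tilde r)\,d\tau',\qquad
\|w\|_2\lesssim\eps W .$$
Subtracting the same identity at the time $\tau_j$ of the same neuron shows that
$$\frac{|u-\bar u|}d\lesssim|\Phi_1|+|\Phi_2|+\frac{\eps\delta\lambda W}d
+\frac{\eps W}{d^{1/2}}+\|\tilde r/d\|_1 .$$
We conclude that
\begin{equation}
|\bar u-u(0)|+\|u-u(0)\|_*\lesssim\eps W,\qquad\|(u-\bar u)/d\|_1\lesssim\rho W.\label{ubar}
\end{equation}

\subsubsection{Variation of the inputs}

By Eq.~\eqref{Q},
\begin{equation}
v_i-v_i^0=\eps\sum_j\Big\{\big[P_{ij}(\varphi_j)u_j-P_{ij}(\tau'-\tau_j)\bar u_j
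\big]_{\tau'=0}^{\tau'=\tau}+\int_0^\tau\tilde E_{ij}\,d\tau'\Big\}.\label{vv}
\end{equation}
The bracket is $O(\rho W)$ in $L^1$ and at $\tau_*$, by Eqs.~\eqref{anchor} and \eqref{ubar}.
We claim that $\|\int_0^\tau\tilde E\|_*\lesssim\rho W$, and check the terms of
Eq.~\eqref{E} in turn.

The derivatives of $E_1$ with respect to $y$, $Q$, and $z$ are $O(\delta+\eps)$, $O(\delta)$,
and $O(1/\delta)$. Since $\|\tilde y\|_1\lesssim W$, Eq.~\eqref{zeta} gives
$\|\tilde E_1\|_1\lesssim\rho W$. The variation of $Pr$ is $P'ru+P\tilde r$. It obeys the same
bound, by Eq.~\eqref{rt} and because Eq.~\eqref{basic} gives
$\|r/d^2\|_1\lesssim\delta\lambda+\eps$.

We write the variation of $Y'Q-YQ^2$ as
$$\bar u\frac{d}{d\tau}(Y'Q)+Y'(v-\bar u\dot Q)+Y''Q(u-\bar u\dot\varphi)-Y'Q^2u-2YQv .$$
The first term integrates to $\bar uY'Q$, which is $O(\eps W)$ in the norm $\|\cdot\|_*$.
In the second, write $Y'=-c_h\cos2\varphi+Y_1$, where $Y_1$ is bounded and
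$\|Y_1\|_2\lesssim\sqrt\delta$. The cosine is integrated by parts against $\Phi_1-\bar uQ$,
which gives $O(\eps W)$ in the same norm. The part with $Y_1$ contributes at most
$$\|Y_1\|_2\big(\|v^0\|_2+W\|\dot Q\|_2\big)+\|Y_1\|_\infty\|v-v^0\|_1\lesssim\eps W .$$
The third term is $O(\rho W)$ in $L^1$, by $|Y''|\lesssim1/d$ and Eqs.~\eqref{basic} and
\eqref{ubar}. The fourth is $O(\eps^2W)$ in $L^1$. The fifth is integrated by parts against
$\Phi_2$, and gives $O(\eps W)$ in the norm $\|\cdot\|_*$. This proves the claim.

Equations~\eqref{ubar} and \eqref{vv} now give $W\le2+O(\rho W)$. Since $W$ is finite,
$W\le3$, and
\begin{equation}
\|v-v^0\|_1+|(v-v^0)(\tau_*)|\lesssim\eps\rho.\label{vclose}
\end{equation}

\subsubsection{The perturbation after one period}

Periodicity of $P$ and Eq.~\eqref{vclose} give $v(\tau_*)=O(\eps\rho)$. The variation of
$\Theta(x)$ at $\tau_*$, which we call $u^+$, is therefore
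$$u^+=(u+Zv)\frac{f(y)}{f(x)}=u(\tau_*)+u(0)\,Z'Q\big|_{\tau_*}+O(\eps\rho).$$
We integrate Eq.~\eqref{u}. By Eqs.~\eqref{Q0}, \eqref{ubar}, and \eqref{vclose}, we may drop
$Z'Q^2u+\tilde r$ and replace $Q,u,v$ by $Q^0,u(0),v^0$, with an error $O(\eps\rho)$.
The function $Z''(\varphi_i)-2\cos2(\tau-\tau_i)$ is $O(\rho)$ in $L^2$.
The function $Z'(\varphi_i)-\sin2(\tau-\tau_i)$ is $O(\rho)$, and so is its time derivative in
$L^2$. Its integral against $v^0$ is thus $O(\eps\rho)$, by an integration by parts.
One more integration by parts yields
\begin{equation}
u_i^+-u_i(0)=\int_0^\pi\sin2(\tau-\tau_i)\big[u_i(0)\dot Q_i^0-v_i^0\big]d\tau
+2\int_0^{\tau_*}Z(\varphi_i)Q_i^0v_i^0\,d\tau+O(\eps\rho).\label{last}
\end{equation}
By Eqs.~\eqref{fourier} and \eqref{ubar}, the first integral is
$\eps\pi(Au(0))_i+O(\eps\rho)$, where $A=D\Gamma(\theta)$.

Put $Z_{ij}=Z(\varphi_i(\tau_j))$. We insert Eq.~\eqref{area} into the second integral and
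integrate the part with $R$ by parts. The second term of Eq.~\eqref{last} becomes
$$2\eps^2\sum_{j,k}J_{ij}G_{ik}L(\tau_j-\tau_k)(Z_{ij}\bar u_j-Z_{ik}\bar u_k)+O(\eps^2).$$
We may replace $Z_{ik}$ by $Z_{ij}$, because $|\tau_j-\tau_k|L(\tau_j-\tau_k)$ is bounded.
We may then drop the terms $k=i$, because $Z_{ij}L(\tau_j-\tau_i)$ is bounded. Finally,
$2Z_{ij}=1-\cos(\theta_j-\theta_i)+O(\rho)$, $\bar u=u(0)+O(\eps)$, and
$$L(\tau_j-\tau_k)=\log\frac{T}{1+|t_j-t_k|}+O(1).$$
These replacements cost $O(\eps^2\lambda\rho+\eps^2)=O(\eps\rho)$.

\subsection{Kuramoto model for networks of Class 1 neurons}

Together with Eqs.~\eqref{advance} and \eqref{zeta}, this proves our main estimate.

\begin{theorem}\label{main}
Fix a Class 1 neuron, a synaptic function $S$ as in Section~II, and $M\ge1$. For all
sufficiently small $\delta$ the following holds, for every $N$, every network satisfying
Eq.~\eqref{hyp1}, every initial state satisfying Eq.~\eqref{hyp2}, and every $\tau_*$ with
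$|\tau_*-\pi|\le\sqrt\eps$.

Each neuron fires once in the interval $0\le t\le\tau_*/\delta$, at a time $t_i$, and at the
end of this interval
\begin{equation}
\theta_i^+=\theta_i+2\tau_*+\eps\pi\Gamma_i(\theta)+O(\eps\rho),\qquad|z_i^+|\le\eps\delta.
\label{map}
\end{equation}
The derivative of the map $(\theta,z)\mapsto(\theta^+,z^+)$ sends each vector $(u,\zeta)$ with
$|u_i|\le1$ and $|\zeta_i|\le\sqrt\eps$ to
\begin{equation}
u^+=u+\eps\pi(A+\eps B)u+O(\eps\rho),\qquad\zeta^+=O(\rho\sqrt\eps),\label{dmap}
\end{equation}
where $A=D\Gamma(\theta)$ and
\begin{equation}
(Bu)_i=\frac1\pi\sum_{j,k}J_{ij}\,g_{ik}\big(1-\cos(\theta_j-\theta_i)\big)
\log\frac{T}{1+|t_j-t_k|}\,(u_j-u_k).\label{B}
\end{equation}
Here $\rho=\sqrt\eps+\sqrt\delta$, and errors are measured in the maximum norm. Neither the
constants nor the threshold on $\delta$ depend on $N$.
\end{theorem}

To leading order, Eq.~\eqref{map} is one step of the KM
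$$\frac{d\theta_i}{d\tau}=2+\eps\chi_i
+\eps\sum_{j\ne i}K_{ij}\big[\sin(\theta_j-\theta_i-\alpha_{ij})+\sin\alpha_{ij}\big],$$
with $K_{ij}\cos\alpha_{ij}=g_{ij}$ and $K_{ij}\sin\alpha_{ij}=(J_{ij}+\beta g_{ij})/\pi$.
For uniform weights and $\beta=0$ these are the relations of Ref.~\onlinecite{CPM22}.

The matrix $\eps B$ has no counterpart in the KM, and it can be of order one. When neurons $j$
and $k$ fire together, their joint contribution to it is proportional to
$$J_{ij}g_{ik}-J_{ik}g_{ij}=\pi K_{ij}K_{ik}\sin(\alpha_{ij}-\alpha_{ik}).$$
Thus the correction appears when a neuron receives simultaneous inputs with different phase lags.

\section{Analysis of phase-locked states}

We now fix $N,\chi,g,J$, and allow constants to depend on them. A point $\theta^*$ is a
locked state of the KM if $\Gamma_i(\theta^*)$ does not depend on $i$. In what follows
$A=D\Gamma(\theta^*)$. The matrices $A$ and $B$ annihilate uniform shifts, and we let them act
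on $\mathbb R^N$ modulo these shifts. The state is hyperbolic if $A$ has no eigenvalue on the
imaginary axis.

After a rotation, all $\theta_i^*$ lie in $(0,2\pi)$. For large $M$, Theorem~\ref{main} then
applies near $\theta^*$. Its condition on $z$ is harmless: by Eq.~\eqref{xz}, every solution
that starts near the circle satisfies it after a transient.

Consider the return map to the section $\theta_1=\theta_1^*$. As coordinates we use
$\Delta=\theta-\theta^*\in\mathbb R^{N-1}$ and $z/\sqrt\eps$, on the convex set
$$\mathcal D_s=\{|\Delta|\le s,\ |z_i|\le M\eps\delta\}$$
with small $s$. The return time is $\pi+O(\eps)$, and its variation is $O(\eps)$. At the
return, $\dot\theta_i=2+O(\eps)$ and $\dot z_i=O(\eps)$. Hence Theorem~\ref{main} gives
\begin{equation}
\Delta^+=\Delta+\eps\pi\big[A\Delta+O(|\Delta|^2+\rho)\big],\qquad|z_i^+|\le\eps\delta,
\label{ret}
\end{equation}
and the derivative of the return map is
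\begin{equation}
\begin{pmatrix}1+\eps\pi\big[A+\eps B+O(|\Delta|+\rho)\big]&\ O(\eps\rho)\\
O(\rho)&\ O(\rho)\end{pmatrix}.\label{dret}
\end{equation}
Fixed points are periodic solutions in which every neuron fires once per period.

\begin{lemma}\label{floquet}
Let $\theta^*$ be hyperbolic, $\eps\lambda\le M$, and $\delta$ small. The return map has a
fixed point with $\Delta=O(\rho)$. At any such point, $N-1$ multipliers are
$1+\eps\pi(\nu+o(1))$ as $\delta\to0$, where $\nu$ runs over the eigenvalues of $A+\eps B$.
The other multipliers are $O(\rho)$.
\end{lemma}

\begin{pf}
The map
$$\mathcal N(\Delta,z)=\big(\Delta-(\eps\pi A)^{-1}(\Delta^+-\Delta),\,z^+\big)$$
has the same fixed points as the return map. By Eq.~\eqref{ret}, it sends $\mathcal D_{C\rho}$
into itself for a large constant $C$. Brouwer's theorem gives a fixed point.

Call the blocks of Eq.~\eqref{dret} $M_{11},\dots,M_{22}$. The equation
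$\Xi=(M_{21}+M_{22}\Xi)(M_{11}+M_{12}\Xi)^{-1}$ has a solution $\Xi=O(\rho)$, by contraction.
The graph of $\Xi$ is invariant, so the multipliers are the eigenvalues of $M_{11}+M_{12}\Xi$
and of $M_{22}-\Xi M_{12}$. Since $A+\eps B$ is bounded, the claim follows from the
continuity of eigenvalues.
\end{pf}

\begin{theorem}\label{valid}
For every hyperbolic locked state $\theta^*$ of a finite network there are $\mu_0,s>0$ with the
following property. If $\delta$ is small and $0<\eps\lambda\le\mu_0$, the return map has exactly
one fixed point in $\mathcal D_s$. It is hyperbolic, satisfies $\Delta=O(\rho)$, and has as many
unstable directions as $\theta^*$. If $\theta^*$ is stable, then the fixed point attracts
$\mathcal D_s$, for a suitable choice of the norm on $\Delta$.

The number $\mu_0$ can be taken arbitrarily large if $J_{ij}g_{ik}=J_{ik}g_{ij}$ whenever
$\theta_j^*=\theta_k^*\ne\theta_i^*$.
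\end{theorem}

\begin{pf}
In general $\|\eps B\|\lesssim\mu_0$. Under the last hypothesis,
$\|\eps B\|\lesssim\eps+s\mu_0$ on $\mathcal D_s$. Indeed, the logarithm in Eq.~\eqref{B} is
bounded if $\theta_j^*\ne\theta_k^*$, and otherwise the terms $(j,k)$ and $(k,j)$ add up to
$O(s\lambda)$. The constants here depend only on the network and on $\theta^*$.
In both cases we can therefore make $\|\eps B\|$ as small as we wish.

By Eq.~\eqref{dret}, the derivative of $\mathcal N$ on $\mathcal D_s$ is $O(\|\eps B\|+s+\rho)$.
Hence the fixed point of Lemma~\ref{floquet} is unique. The same lemma gives its number of
unstable directions. If $\theta^*$ is stable, choose a norm in which
$\|1+\eps\pi A\|\le1-c_1\eps$ with $c_1>0$. Then $\mathcal D_s$ is mapped into itself by
Eq.~\eqref{ret}. By Eq.~\eqref{dret}, the return map is a contraction in the norm
$\max(|\Delta|,|z|/\sqrt\eps)$.
\end{pf}

For example, take identical neurons and a connected, symmetric graph of gap junctions. The
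in-phase state of the KM is stable, since $-A$ is the graph Laplacian, and the last hypothesis
of Theorem~\ref{valid} is empty. So, near the onset of firing and for bounded $\eps\lambda$,
the network has a stable, nearly in-phase rhythm, whatever the spike shape and the chemical
weights.

\section{Cluster states and the failure of the Kuramoto model}

\subsection{Stability of cluster states}

A partition of the neurons into clusters is balanced~\cite{SGP03} if the following quantities
depend only on the cluster of $i$: the parameter $\chi_i$, the sums $\sum_{j\in C}J_{ij}$ for
each cluster $C$, and the sums $\sum_{j\in C}g_{ij}$ for each cluster $C$ not containing $i$.
The states in which $X_j=X_k$ within each cluster then form an invariant subspace of
Eq.~\eqref{net}. The same is true in the KM.

\begin{theorem}\label{cluster}
Let $\theta^*$ be a hyperbolic locked state whose classes of equal phases form a balanced
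partition. Let $\delta\to0$ and $\eps\lambda\to\mu\in[0,\infty)$. Then the network has a
periodic solution with exactly these clusters, whose phases tend to $\theta^*$. Of its
nontrivial multipliers, $N-1$ are $1+\eps\pi(\nu+o(1))$, where $\nu$ runs over the eigenvalues of
$A+\mu B_*$ with
\begin{equation}
(B_*u)_i=\frac1\pi\sum_C\big(1-\cos(\theta_C^*-\theta_i^*)\big)
\sum_{j,k\in C}J_{ij}g_{ik}(u_j-u_k).\label{Bstar}
\end{equation}
The others tend to zero. If $B_*$ has an eigenvalue off the imaginary axis, then for every
sufficiently large $\mu$ this solution is unstable for small $\delta$.
\end{theorem}

\begin{pf}
The map $\mathcal N$ preserves the cluster subspace, so the fixed point of Lemma~\ref{floquet}
can be found in it. The logarithm in Eq.~\eqref{B} equals $\log T$ for two neurons of the same
cluster, and it is bounded otherwise. Hence $\eps B\to\mu B_*$, and Lemma~\ref{floquet} gives
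the multipliers.

The cluster of $i$ does not contribute to $(B_*u)_i$, so $B_*$ has zero trace. If it has an
eigenvalue off the imaginary axis, it therefore has one with positive real part. So does
$B_*+A/\mu$ for large $\mu$.
\end{pf}

\subsection{A network of four neurons}

Take the clusters $\{1,2\}$ and $\{3,4\}$, and symmetric weights
$$g_{12}=g_{34}=g_0,\quad g_{13}=g_{24}=2,\quad J_{13}=J_{24}=J_0,\quad J_{14}=J_{23}=J,$$
with all other weights zero. Let $\chi_1=\chi_2=-\sqrt3$ and $\chi_3=\chi_4=\sqrt3$, and put
$H=J_0+2\beta$. The partition is balanced. By Eq.~\eqref{Gamma}, the KM has a locked state in
which the second cluster leads by $\pi/3$.

On perturbations that preserve the clusters, $B_*$ vanishes and $A$ has the eigenvalue $-2$.
On perturbations $(u_1,-u_1,u_3,-u_3)$, the matrix $A+\mu B_*$ acts as
$$-(1+2g_0)\begin{pmatrix}1&0\\0&1\end{pmatrix}
+\Big(1-\frac{2\mu J}\pi\Big)\begin{pmatrix}0&1\\1&0\end{pmatrix}
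+\frac{\sqrt3}{2\pi}\begin{pmatrix}-H-J&\ H-J\\J-H&\ H+J\end{pmatrix}.$$
Its eigenvalues are
\begin{equation}
\nu_\pm=-(1+2g_0)\pm\sqrt{(1-2\mu J/\pi)^2+3HJ/\pi^2}.\label{nu}
\end{equation}
The KM corresponds to $\mu=0$. For every Class 1 neuron, it can be wrong in both directions.

\emph{Loss of stability.} Let the chemical synapses be inhibitory, with $J=-\pi/2$ and $J_0=0$.
Choose $g_0>0$ such that $(1+2g_0)^2+3\beta/\pi>1$. The radicand in Eq.~\eqref{nu} is
$(1+\mu)^2-3\beta/\pi$. Hence the state is exponentially stable in the KM. The periodic solution
of the network is stable for $\mu<\mu_c$ and unstable for $\mu>\mu_c$, where
\begin{equation}
\mu_c=\sqrt{(1+2g_0)^2+3\beta/\pi}-1>0.\label{muc}
\end{equation}
Stability is thus lost at $\eps\sim\mu_c/\log T$, which tends to zero.

\emph{Gain of stability.} Take $J=\pi/2$ and $g_0=1/2$, and choose $J_0$ such that $H=5\pi/2$.
Then $\nu_\pm=-2\pm\sqrt{(1-\mu)^2+15/4}$. The state is a hyperbolic saddle of the KM, but the
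periodic solution of the network is an attractor for $1/2<\mu<3/2$.

\subsection{The sharp range of validity}

Let $\bar\eps(T)$ be a positive function. We call the KM \emph{reliable up to} $\bar\eps$ if the
following holds for every hyperbolic locked state of every finite network, with some $s>0$.
For all large $T$ and all $0<\eps\le\bar\eps(T)$, the return map has exactly one fixed point in
$\mathcal D_s$, and this point has as many unstable directions as the locked state.

\begin{theorem}\label{sharp}
For every Class 1 neuron and every synaptic function as in Section~II, the KM is reliable up to
$\bar\eps$ if and only if $\bar\eps(T)\log T\to0$ as $T\to\infty$.
\end{theorem}

\begin{pf}
The condition is sufficient by Theorem~\ref{valid}. If it fails, there is $\mu>0$ such that
$\eps=\mu/\lambda\le\bar\eps(T)$ along a sequence $T\to\infty$. Take the first example above, and
multiply $\chi$, $g$, and $J$ by a fixed factor larger than $\mu_c/\mu$. This is the same as
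multiplying $\eps$ by that factor. The locked state of the KM remains stable. By
Theorem~\ref{cluster}, the return map has unstable fixed points that converge to it along the
sequence.
\end{pf}

\section{Conclusions}

Near the onset of firing, the KM of Ref.~\onlinecite{CPM22} applies to any Class 1 neuron and any
finite network. The neuron enters only through the constants $\kappa$, $a$, and $\beta$.
The model predicts the stability of all hyperbolic locked states precisely when the coupling,
in the original units of Eq.~\eqref{net}, is small compared with $1/(T\log T)$. At couplings of
that order, electrical and chemical synapses no longer add, and the stability of balanced cluster
states is decided by $A+\mu B_*$.

The correction concerns the precise coincidence of spikes. By Eq.~\eqref{ret}, solutions that
leave a destabilized cluster state remain within $O(\rho)$ of it if the state is stable in the KM.
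Exact synchrony within the clusters is lost, while approximate locking survives. In the opposite
direction, the network can have an attractor at a place where the KM has only a saddle.

We have not treated transmission delays, shunting synapses, or synaptic time constants comparable
to the period. Nor have we treated the regime $\eps\log T\to\infty$. The QIF model with infinite
threshold formally belongs to that regime at every coupling strength, so the stability of its
cluster states on structured networks needs a separate analysis.

\end{document}
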